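# Five Kinds of Noise in Interactive Proofs of Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amit, Goldwasser and Rothblum [ECCC 2026] showed that every language in NC has an interactive proof of proximity with $\widetilde O(n^{2/3})$ communication when the verifier's copy of the input suffers random bit flips at a known rate. We ask how this cost depends on the *kind* of noise, and we answer the question for every finite memoryless channel.

Each channel behaves like one of five binary channels. With $q$ queries, the communication needed for NC is, up to polylogarithmic factors, $n/q$ (no noise), $n/q+\sqrt n$ (erasures), $n/\sqrt q$ (one-sided flips), or $n/\sqrt q+n^{2/3}$ (two-sided flips). For the fifth kind, verification is impossible. The protocols are unconditional, and the matching lower bounds assume exponentially hard pseudorandom generators in $\mathsf{NC}^1$. In particular, the exponent $2/3$ is optimal for bit flips, even when the verifier reads its whole copy.

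The bounds that hold regardless of $q$ rest on a theorem about two-party testing. For nearby distributions with equal marginals, and under a connectivity condition, $c$ bits of interaction are worth only $O(c)$ joint samples.

## 1 Introduction

In an interactive proof of proximity (IPP) [EKR04, RVW13], an untrusted prover convinces a verifier that a long input is close to a language, using few queries and little communication. For NC, the cost is understood: with $q$ queries, about $n/q$ bits are sufficient [RR20] and, under a cryptographic assumption, necessary [KR15].

Amit, Goldwasser and Rothblum [AGR26] recently introduced *noisy* IPPs, where each party holds its own persistently corrupted copy of the input. Their general results concern independent bit flips. They rule out sublinear communication when the prover is noisy or the noise rate is unknown. With a clean prover and a known rate, they achieve $\widetilde O(n^{2/3})$ communication for NC, and give no lower bound for this case.

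Bit flips are only one way for data to degrade. A record may go missing, a memory cell may lose its charge but never gain one, and an annotator may confuse only certain labels. This suggests a question: *which features of the noise determine the cost of verification?*

We show that the cost is determined by four nested conditions on the channel, each checkable by linear programming. The amount of noise is a poor guide. Erasing $99\%$ of the input is polynomially cheaper than flipping $0.01\%$ of it.

### 1.1 The Model

A *channel* $W$ assigns to each symbol $a$ of a finite alphabet $\Sigma$ a distribution $W_a$, called a *row*, over a finite alphabet $\Gamma$. We write $S_a$ for the support of $W_a$. On input $x\in\Sigma^n$, the verifier queries a string $y$ whose coordinates $y_i\leftarrow W_{x_i}$ are drawn independently, once and for all. The prover knows $x$ but not $y$. Both parties know $W$.

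A *lie* is an ordered pair $(a,b)$ of distinct symbols, read as "the prover claims $a$, and the truth is $b$." The lie is *silent* if $S_b\subseteq S_a$, and *loud* otherwise. A single observation can refute a loud lie, whereas a silent lie shows up only in statistics.

**Definition 1.1 (Type of a channel).** *The* type *of $W$ is the number of the following conditions that it satisfies.*

- *(C1) Two rows have intersecting supports.*
- *(C2) Some lie is silent.*
- *(C3) Some probability distribution $f$ over silent lies is* balanced, *meaning that $\sum_{a,b} f_{ab}(W_b-W_a)=0$.*
- *(C4) Some row is a convex combination of the other rows.*

Each condition implies the previous one, so a channel of type $t$ satisfies exactly the first $t$ conditions.

### 1.2 Results

All five types occur for binary inputs.

| Type $t$ | Binary example | Communication $\mathsf{cc}_t(n,q)$ | At $q=n$ |
|---|---|---|---|
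| 0 | no noise | $n/q$ | $1$ |
| 1 | erasure channel | $n/q+\sqrt n$ | $n^{1/2}$ |
| 2 | Z-channel (only ones flip) | $n/\sqrt q$ | $n^{1/2}$ |
| 3 | binary symmetric channel | $n/\sqrt q+n^{2/3}$ | $n^{2/3}$ |
| 4 | identical rows | impossible | impossible |

**Theorem 1.2 (Classification, informal version of Theorems 3.4 and 4.1 and Claim 3.5).** *Fix a channel of type $t$ and a proximity parameter $\varepsilon\in(0,1/2)$.*

1. *If $t\le3$, every language in $\mathsf{NC}$ has a noisy IPP with $q$ queries and communication $\widetilde O(\mathsf{cc}_t(n,q))$, for every $q$ between a sufficiently large constant and $n$.*
2. *If $t\le 3$ and exponentially hard pseudorandom generators exist in $\mathsf{NC}^1$, these bounds are tight up to polylogarithmic factors for polynomial-time verifiers. One language in $\mathsf{NC}^2$ witnesses this for all $q$ and all channels over $\Sigma$.*
3. *If $t=4$, some language of the form $\{a^n\}$ has no noisy IPP at all.*

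For bit flips, the theorem shows that the protocol of [AGR26] and the tradeoff noted in their footnote 12 are optimal. It also shows that queries beyond $n^{2/3}$ do not help. For erasures and one-sided flips, it improves the $n^{2/3}$ obtained by degrading the channel to bit flips to the optimal $\sqrt n$.

We also allow the honest prover to see the input through a channel of its own.

**Theorem 1.3 (Noisy prover, informal version of Theorem 3.6).** *Under the same assumption, if the parties' channels are independent and both have type at least $1$, then some language in $\mathsf{NC}^2$ requires communication $\Omega(n)$.*

This holds even when the two views together determine the input. It covers the remaining pairs of channels at $q=n$, since a prover of type $0$ is clean and a verifier of type $0$ can decide alone.

### 1.3 Technical Overview

**Lower bounds.** Following [AGR26], members of the hard language have the form $(h,w,G(h(w)))$, where $h$ is a hash function and $G$ is a pseudorandom generator. Altering a random $\theta$-fraction of $w$ hides a seed of length $\Theta(\theta n)$. The last block then looks uniform, so the altered string looks far from the language. Thus a protocol with communication $c\ll\theta n$ must notice the alteration.

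We let $\theta$ tend to zero and choose the alteration to suit the channel. An alteration made of silent lies takes about $1/\theta^2$ samples to notice, and any alteration takes at least about $1/\theta$. These samples cost queries. If the alteration is balanced, neither party's own view changes in distribution, and we prove that the samples also cost *communication*. Setting $c\approx\theta n$ gives four bounds.

| | Samples cost queries | Samples cost communication |
|---|---|---|
| $1/\theta$ samples | $n/q$ | $\sqrt n$ |
| $1/\theta^2$ samples | $n/\sqrt q$ | $n^{2/3}$ |

**Upper bounds.** We first reduce the claim $x\in\mathcal L$ to claims about disjoint blocks, a constant fraction of which are false when $x$ is far from $\mathcal L$. A prover who reveals the contents of such a block must lie somewhere in it.

Type 2 needs a further idea, because the prover may choose silent lies and we cannot afford to test for them statistically. When (C3) fails, there is a potential on $\Sigma$ that every silent lie understates, and the verifier can estimate its total without communication. We use this to force the prover to report the exact potential of most blocks. Misreporting the contents of one of these blocks then requires a loud lie.

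### 1.4 Related Work

**Proofs of proximity.** The model and the hash-then-stretch language are from [AGR26], who alter a constant fraction of the input and hide the change in an unknown noise rate. Our type 3 protocol extends their Lemma 4.1. Our reduction to blocks is essentially the folding protocol of [RVW13, RR20], whose robustness was made explicit in [HR24]. We reprove it because we need its block structure. Adversarial erasures and errors were separated for property testing in [RRV18].

**Conditions on channels.** Condition (C4) is the redundancy condition from the theory of commitment over noisy channels [WNI03]. Support containment and convex hulls also govern the square-root law of covert communication [WWZ16], and our $n/\sqrt q$ bound uses the same divergence calculation.

**Two-party testing.** For binary symmetric sources, Theorem 3.3 is essentially the Gap-Hamming lower bound [CR12], in the form proved in [HLPS19]. For erasures it is a distributional relative of the disjointness bound, and we use the cut-and-paste technique of [BJKS04].

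Our proof is closest to that of Sawettamalya and Yu [SY26], who use the rectangle property to decompose the variance of a sum given the transcript. Their general theorem loses an additive constant in information per coordinate. We cannot afford that loss, since our protocols reveal $o(1)$ bits per coordinate.

**Organization.** Section 2 gives definitions, Section 3 the lower bounds, and Section 4 the protocols. Two technical proofs are deferred to Appendices A and B.

## 2 Noisy IPPs over a Channel

Throughout, $W$ is a fixed channel with rational entries, $|\Sigma|\ge2$, and $\mu$ is the least positive entry of $W$. Distances are relative Hamming distances, and circuit classes are logspace-uniform. Hidden constants do not depend on $n$ or $q$, and $\widetilde O$ hides factors of $\mathrm{polylog}(n)$.

**Definition 2.1 (Noisy IPP over $W$).** *An $(\varepsilon,W)$-noisy IPP for $\mathcal L$ is an interactive protocol in which the prover receives $x\in\Sigma^n$ and the verifier has oracle access to $y\leftarrow W_{x_1}\times\cdots\times W_{x_n}$, such that:*

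- ***Completeness.*** *If $x\in\mathcal L$, the honest prover makes the verifier accept with probability at least $2/3$.*
- ***Soundness.*** *If $x$ is $\varepsilon$-far from $\mathcal L$, no prover makes the verifier accept with probability greater than $1/3$.*

*Probabilities are over $y$ and the parties' coins.*

We write $q\in[1,n]$ and $c$ for the worst-case numbers of queries and communicated bits. As usual, the transcript determines who speaks next.

The lower bounds use the assumption of [KR15, AGR26] in its non-uniform form.

**Assumption 2.2.** *There are $\gamma>0$ and a length-doubling generator in $\mathsf{NC}^1$ such that, for all large seed lengths $k$, circuits of size $2^{\gamma k}$ distinguish its output from uniform with advantage at most $2^{-\gamma k}$.*

For $N\le n$, the tree construction of [GGM86] yields generators $G_k:\{0,1\}^k\to\{0,1\}^N$ of depth $O(\log^2n)$. By the hybrid argument, if a circuit of size $2^{O(c)}\mathrm{poly}(n)$ distinguishes $G_k$ from uniform with advantage $0.1$, then $k=O(c+\log n)$.

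We also use the Leftover Hash Lemma in the following form [DORS08]. Suppose that $w$ can be guessed from $u$ with probability at most $2^{-2k}$, and that $h$ is an independently chosen pairwise-independent hash function with $k$ output bits. Then $(h,u,h(w))$ is $2^{-k/2}$-close to $(h,u,s)$, where $s$ is uniform and independent.

## 3 Impossibility Results

Assumption 2.2 is in force throughout this section, except in Theorem 3.3 and Claim 3.5, which are unconditional. Fix $\varepsilon\in(0,1/2)$.

### 3.1 One Hard Language for All Channels

Identify two symbols of $\Sigma$ with $0$ and $1$, and let $m=\lfloor\alpha n\rfloor$ for a small constant $\alpha=\alpha(\varepsilon,\Sigma)$. Let $h:\Sigma^m\to\{0,1\}^m$ range over the Toeplitz hash family, applied to binary encodings. Such a function has an $O(m)$-bit description. Write $h_k(w)$ for the first $k$ bits of $h(w)$, and define

$$\mathcal L:=\{(h,\;w,\;G_k(h_k(w))) \;:\; w\in\Sigma^m,\ 1\le k\le m\}.$$

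The last block has length $N=n-O(m)$. We have $\mathcal L\in\mathsf{NC}^2$, since all values of $k$ can be tried in parallel.

Fix an $(\varepsilon,W)$-noisy IPP for $\mathcal L$ with a polynomial-time verifier. Let $p(z)$ be its maximum acceptance probability on input $z$. The next lemma is the simulation argument of [GH98, KR15, AGR26].

**Lemma 3.1.** *Let $\zeta\in\Sigma^{n-N}$ be random, and let $s\in\{0,1\}^k$ be uniform and independent of $\zeta$. If $\mathbb E[p(\zeta,G_k(s))]\ge0.49$, then $k=O(c+\log n)$.*

*Proof.* Fix a value of $\zeta$ that preserves the inequality. The language has $2^{O(m)}$ members of length $n$. For small $\alpha$, a Chernoff bound and a union bound show that $(\zeta,U)$ is $\varepsilon$-far from all of them with probability $1-o(1)$, where $U\in\{0,1\}^N$ is uniform. Hence $\mathbb E[p(\zeta,U)]\le1/3+o(1)$.

To estimate $p(z)$, sample $O(2^c)$ independent pairs consisting of verifier coins and a noisy view of $z$. There are at most $2^{2^c}$ deterministic prover strategies. So with probability $0.99$, every strategy's acceptance rate on the sample is within $0.01$ of its true value. The best rate on the sample is computable in time $2^{O(c)}\mathrm{poly}(n)$, by backward induction on transcripts. Outputting $1$ with that probability distinguishes $G_k(s)$ from $U$ with advantage at least $0.1$. $\square$

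Now let $f$ be a distribution over lies, let $\theta\in(0,1/2]$, and set $k=\lfloor\theta m/(2|\Sigma|)\rfloor$. Draw $h$ and $w$ uniformly. Obtain $w'$ from $w$ by independently replacing each symbol $a$ by $b$ with probability $\theta f_{ab}$. Put

$$x=(h,w,G_k(h_k(w))),\qquad z=(h,w',G_k(h_k(w))).$$

In the *honest experiment* the verifier has a noisy view of $x$. In the *forged experiment* it has a noisy view of $z$. In both, the prover runs the honest strategy on $x$.

**Lemma 3.2 (Forgeries must be noticed).** *If the acceptance probabilities in the two experiments differ by at most $1/6$, then $\theta n=O(c+\log n)$.*

*Proof.* We may assume $k\ge14$, since otherwise the conclusion is immediate. By completeness, the forged experiment accepts with probability at least $1/2$. For each fixed pair $(x,z)$, the honest strategy for $x$ is a legal strategy on $z$. Thus $\mathbb E[p(z)]\ge1/2$.

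Since $\theta\le1/2$, the best guess for $w$ given $w'$ is $w'$ itself. It succeeds with probability $(1-\theta/|\Sigma|)^m\le2^{-2k}$. Therefore $z$ is $2^{-k/2}$-close to $(h,w',G_k(s))$ for an independent uniform $s$, and Lemma 3.1 applies. $\square$

### 3.2 Testing with Equal Marginals

Let $H(P,Q)^2=\sum_e(\sqrt{P(e)}-\sqrt{Q(e)})^2$. We use the standard bounds $H^2\le\|P-Q\|_1$ and $H^2\le D_{\mathrm{KL}}\le\chi^2$, with divergences in nats. The *support graph* of a distribution $P$ on $\mathcal X\times\mathcal Y$ is the bipartite graph whose edges are the pairs of positive probability.

**Theorem 3.3.** *For every distribution $P$ on a finite set $\mathcal X\times\mathcal Y$ there is a constant $C_P$ with the following property. Let $Q$ have the same two marginals as $P$, and suppose that each pair in the support of $Q$ lies within one connected component of the support graph of $P$.*

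*Alice and Bob receive the first and second coordinates of $m$ independent samples, all from $P$ or all from $Q$. For every $m$, a randomized protocol that exchanges $c\ge1$ bits, including its output, has distinguishing advantage at most $C_P\sqrt c\cdot H(P,Q)$.*

The proof is in Appendix A. Connectivity is necessary: if $P$ is uniform on $\{(0,0),(1,1)\}$, an equality test detects any rate of disagreement.

To see why we need general $P$, consider the following type 3 channel on $\mathbb Z_6$. An even $i$ goes to $i$ or $i+1$ with equal probability. An odd $i$ goes to $i$, $i-1$ or $i-3$ with probabilities $\frac12,\frac14,\frac14$. Its only balanced silent forgery changes edges of the support graph that lie in no $4$-cycle. So there is no $2\times2$ rectangle around those edges in which to embed Gap-Hamming.

### 3.3 A Clean Prover

**Theorem 3.4.** *If $W$ has type $t\le3$, every $(\varepsilon,W)$-noisy IPP for $\mathcal L$ with a polynomial-time verifier satisfies $c+\log n=\Omega(\mathsf{cc}_t(n,q))$. No restriction is placed on the rounds or on the honest prover's time.*

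*Proof.* In the forged experiment, given $w_i=a$, the verifier's view of that position has distribution

$$W'_a=W_a+\theta\sum_bf_{ab}(W_b-W_a).$$

We always have $\|W'_a-W_a\|_1\le2\theta$. If $f$ is supported on silent lies, then $W'_a$ is supported on $S_a$, and $\chi^2(W'_a\|W_a)\le2\theta^2/\mu$. We apply Lemma 3.2 four times.

*Every channel: the bound $n/q$.* Take any $f$, and $\theta=1/(6q)$. Couple the experiments by resampling the view only at altered positions. They coincide unless the honest execution queries such a position, which has probability at most $q\theta=1/6$.

*Under (C2): the bound $n/\sqrt q$.* Concentrate $f$ on a silent lie, and take $\theta=\frac16\sqrt{\mu/q}$. Fix $h$, $w$ and all coins. The execution is then a decision tree of depth $q$ on independent coordinates. By the chain rule, the divergence between its two answer distributions is at most $2q\theta^2/\mu$. Pinsker's inequality bounds the difference in acceptance by $1/6$.

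For the remaining two bounds $f$ is balanced. Then

$$P(a,o)=W_a(o)/|\Sigma|\quad\text{and}\quad Q(a,o)=W'_a(o)/|\Sigma|$$

have equal marginals. Give Alice $w$, and give Bob the verifier's view of the middle block. They hold $m$ samples from $P$ in the honest experiment, and from $Q$ in the forged one.

They simulate the rest as follows. Public coins determine $h$, and Alice sends $s=h_k(w)$. Bob samples the verifier's view of $h$ and $G_k(s)$. They then run the IPP, and Bob announces the verdict. Provided that the connectivity condition holds, Theorem 3.3 bounds the difference in acceptance by

$$C_P\sqrt{c+\theta n+1}\cdot H(P,Q).\tag{1}$$

Let $\sigma>0$ be a sufficiently small constant.

*Under (C1): the bound $\sqrt n$.* Choose $a\ne b$ with $S_a\cap S_b\neq\emptyset$, and set $f_{ab}=f_{ba}=1/2$. This is balanced. The vertices $a$, $b$ and those of $S_a\cup S_b$ lie in one component, so connectivity holds. Take $\theta=\sigma/\sqrt n$. Since $H(P,Q)^2\le2\theta$, either $c>\sqrt n$ or (1) is $O(\sqrt\sigma)\le1/6$. In both cases $c=\Omega(\sqrt n)$.

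*Under (C3): the bound $n^{2/3}$.* Take $f$ balanced and silent, so that the support of $Q$ lies in that of $P$. Take $\theta=\sigma n^{-1/3}$. Since $H(P,Q)^2\le2\theta^2/\mu$, either $c>n^{2/3}$ or (1) is $O(\sigma)\le1/6$. In both cases $c=\Omega(n^{2/3})$. $\square$

Some assumption is needed for this theorem. Consider bit flips at a rate below $\varepsilon/3$. If $\mathsf P=\mathsf{NP}$, a verifier with $q=n$ can decide alone, by testing whether $y$ is $\varepsilon/2$-close to $\mathcal L$.

**Claim 3.5.** *If $W_a=\sum_{b\ne a}\lambda_bW_b$ for a distribution $\lambda$, then $\{a^n\}$ has no $(\varepsilon,W)$-noisy IPP.*

*Proof.* Draw $z\leftarrow\lambda^{\otimes n}$. It differs from $a^n$ everywhere, but its noisy view is distributed as that of $a^n$. So for some $z$, the honest strategy for $a^n$ is accepted with probability at least $2/3$. $\square$

### 3.4 A Noisy Prover

Suppose now that the honest prover sees $x$ only through a channel $W^{\mathcal P}$, independently of the verifier. The cheating prover still knows $x$. The argument of [AGR26] needs uncertainty to remain after both views are pooled, which may fail for general channels. We instead make the seed expensive to compute jointly.

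**Theorem 3.6.** *If both $W^{\mathcal P}$ and $W$ satisfy (C1), there is a language in $\mathsf{NC}^2$ for which every noisy IPP with a polynomial-time verifier has $c=\Omega(n)$.*

*Proof.* Let $w,w'\in\Sigma^m$ be independent and uniform. Let $u$ be the prover's view of $w$, and $v'$ the verifier's view of $w'$. By (C1), there is $\ell=\Theta(n)$, with $\ell\le m$, such that $w$ can be guessed from $u$, and $w'$ from $v'$, each with probability at most $2^{-2\ell}$. Take $\ell$ of the form $2\cdot3^j$, so that $\mathbb F_{2^\ell}$ is explicit, and let $k=\lfloor\ell/8\rfloor$.

The language consists of the strings $(h,h',w,w',G_k(s))$, where $s$ is the first $k$ bits of the field product of $\xi=h_\ell(w)$ and $\xi'=h'_\ell(w')$. It has $2^{O(m)}$ members, so for small $\alpha$ Lemma 3.1 holds for it with the same proof.

Compare an honest execution on a random member with the same execution when $s$ is uniform and independent. In both, make $h,h',u,v',s$ public. The verifier can generate its view from $\xi$, by first sampling $w$ given $(h,u,\xi)$. The prover can likewise generate its view from $\xi'$. So the execution is a two-party protocol on the inputs $\xi,\xi'$. By the Leftover Hash Lemma, we may take these inputs to be uniform and independent of $(h,h',u,v')$ and of each other, at a cost of $o(1)$.

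Fix all randomness other than $\xi,\xi',s$. For each $s$, the accepting pairs form at most $2^{c+1}$ disjoint rectangles. Moreover,

$$\mathbf 1[(\xi\xi')_{\le k}=s]-2^{-k}=2^{-k}\sum_{\tau\ne0}(-1)^{\langle\tau,\,(\xi\xi')_{\le k}\oplus s\rangle}.$$

Each summand is a Hadamard matrix in $(\xi,\xi')$. By Lindsey's lemma, its correlation with any rectangle is at most $2^{-\ell/2}$. Summing over $s$, the two acceptance probabilities differ by at most $2^{k+c+1-\ell/2}+o(1)$.

If $c\le\ell/4$, the execution with an independent seed therefore accepts with probability at least $2/3-o(1)$. A cheating prover can carry out this execution by sampling a noisy view for itself. Lemma 3.1 now gives $c=\Omega(n)$. $\square$

## 4 Positive Results

**Theorem 4.1.** *Let $W$ have type $t\le3$, let $\mathcal L\in\mathsf{NC}$, and fix $\varepsilon>0$. There is a constant $q_0$ such that, for $q_0\le q\le n$, the language has an $(\varepsilon,W)$-noisy IPP with at most $q$ queries and communication $\widetilde O(\mathsf{cc}_t(n,q))$. It has $\mathrm{polylog}(n)$ rounds, and both parties run in polynomial time.*

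Unlike [AGR26], we claim only polynomial, rather than sublinear, time for the verifier. We assume that $n$ is a power of two, by padding with a fixed symbol whose noisy view the verifier samples itself.

### 4.1 Reduction to Blocks

Set $\beta=1/512$. The following lemma is proved in Appendix B.

**Lemma 4.2 (After [RVW13, RR20]).** *Let $B$ be a power of two with $1/\varepsilon\le B\le n/256$, and let $M=n/B$. There is a polynomial-time protocol with no queries, $\mathrm{polylog}(n)$ rounds and communication $\widetilde O(M)$, with the following outcome. Either the verifier rejects, or the transcript determines a partition of $[n]$ into blocks $I_1,\dots,I_M$ of size $B$, and efficiently computable predicates $\psi_j$ on $\Sigma^{I_j}$.*

- *If $x\in\mathcal L$ and the prover is honest, the verifier does not reject and every $\psi_j(x|_{I_j})$ holds.*
- *If $x$ is $\varepsilon$-far from $\mathcal L$, then with probability at least $0.95$ the verifier rejects or at least $\beta M$ of these predicates fail.*

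All our protocols begin with this step. In the soundness analyses we condition on having at least $\beta M$ failing blocks. Queries are made only after all interaction, so $y$ is independent of the prover's claims. We use two further operations.

**Opening blocks.** The verifier picks $r$ distinct random blocks. The prover sends their claimed contents, which must satisfy the predicates. If a fixed set contains at least $\beta M/2$ blocks and $r$ exceeds a suitable constant, then with probability $0.99$ at least $\beta r/4$ opened blocks belong to it.

**The support test.** Given claims of the form $x_i=a$, the verifier rejects if $y_i\notin S_a$ for any of them. True claims always pass. Loud lies at $T$ distinct positions pass with probability at most $(1-\mu)^T$. Fix a constant $T$ that makes this at most $0.01$.

### 4.2 Types 0, 1 and 3

**Type 0.** Here $y_i$ determines $x_i$. The verifier reads $O(1)$ random blocks and checks their predicates itself. Taking $B=\Theta(q)$ gives communication $\widetilde O(n/q)$.

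**Type 1.** Open a sufficiently large constant number of blocks and apply the support test. Each failing block that is opened contains a lie, and every lie is loud. So the verifier rejects with probability at least $0.98$. The protocol uses $O(B)$ queries and $\widetilde O(n/B+B)$ bits. Take $B=\Theta(\min\{q,\sqrt n\})$.

**Type 3.** Since (C4) fails, each row can be separated from the others by a hyperplane. Thus there are functions $\phi_a:\Gamma\to\mathbb Q$ with $\langle\phi_a,W_a\rangle=0$, and $\langle\phi_a,W_b\rangle\ge1$ for all $b\ne a$.

Open $r=CB$ blocks, for a large constant $C$. Let $u_i$ be the claimed symbols. Accept if $\sum_i\phi_{u_i}(y_i)\le\beta r/8$, where the sum is over the opened positions.

For the honest prover this sum has mean $0$. In the soundness case, with probability $0.99$ the claims contain at least $\beta r/4$ lies, and then the mean is at least $\beta r/4$. Given the claims, the variance is $O(rB)$. By Chebyshev's inequality, the test errs with probability $O(1/C)$.

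The protocol uses $O(B^2)$ queries and $\widetilde O(n/B+B^2)$ bits. Take $B=\Theta(\min\{\sqrt q,n^{1/3}\})$.

### 4.3 Type 2

Since (C3) fails, the origin lies outside the convex hull of the vectors $W_b-W_a$ over silent lies $(a,b)$. Hence there is $\phi:\Gamma\to\mathbb Q$ such that the potential $\Phi(a):=\langle\phi,W_a\rangle$ satisfies

$$\Phi(a)<\Phi(b)\quad\text{for every silent lie }(a,b).\tag{2}$$

After scaling and shifting $\phi$, we may assume that $\Phi$ takes values in $\{0,\dots,K\}$ for a constant $K$. For $I\subseteq[n]$, write $\Phi(I)=\sum_{i\in I}\Phi(x_i)$.

Let $B$ be the largest power of two that is at most $\sqrt q/C$, where the large constant $C$ is chosen last. After Lemma 4.2, the parties proceed as follows.

1. The prover sends integers $\sigma_1,\dots,\sigma_M$, claimed to equal $\Phi(I_1),\dots,\Phi(I_M)$.
2. The parties run $R=\Theta(B)$ *descents* in parallel.
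   - A descent starts at a uniformly random block, with that block's claim.
   - The prover splits the current claim into claims for the two halves, and the verifier picks a random half. This continues down to a single position.
   - Every claim for a set $I$ must be an integer in $[0,K|I|]$, and the claims for two halves must sum to the claim for their union.
   - At the final position, the prover names a symbol whose potential equals the claim.
3. The parties open a large constant number of blocks. The claimed contents of block $j$ must also have total potential $\sigma_j$.
4. The verifier applies the support test to all symbols claimed in Steps 2 and 3.
5. The verifier privately picks $s=\Theta(B^2)$ distinct random positions, and computes $\widehat\Phi=\frac ns\sum_i\phi(y_i)$ over them. It rejects if $\sum_j\sigma_j<\widehat\Phi-\beta M/8$.

**Completeness.** The estimate $\widehat\Phi$ has mean $\Phi([n])$ and variance $O(n^2/s)$. Choose $s$ so that it is within $\beta M/8$ of its mean with probability $0.99$. The honest prover then passes Step 5, and it always passes the other checks.

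**Soundness.** Write $v_+=\max\{v,0\}$, and define

$$\mathsf{over}=\sum_j(\sigma_j-\Phi(I_j))_+,\qquad\mathsf{under}=\sum_j(\Phi(I_j)-\sigma_j)_+ .$$

*Case 1: $\mathsf{under}-\mathsf{over}>\beta M/4$.* Step 5 rejects whenever the estimate is accurate.

*Case 2: $\mathsf{over}\ge\beta M/8$.* We adapt the analysis of the Hamming-weight protocol in [RVW13] and [AGR26, Theorem 4.4]. For a descent with current set $I$ and claim $\sigma$, let

$$\delta=\frac{(\sigma-\Phi(I))_+}{K|I|}\in[0,1].$$

Initially $\mathbb E[\delta]=\mathsf{over}/(Kn)\ge\beta/(8KB)$. By convexity, a halving step cannot decrease the conditional expectation of $\delta$. The verifier's choices in different descents are independent. So for any group of descents, $\mathbb E\prod(1-\delta)$ cannot increase.

Split the descents into $T$ equal groups. If no descent in a group ends with an overstated claim, its final product equals $1$. This has probability at most $(1-\beta/(8KB))^{R/T}$, which is at most $0.01/T$ for a suitable $R=\Theta(B)$.

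The $R$ final positions are independent and uniform. They are distinct except with probability $R^2/n$, which is at most $0.01$ for large $C$. By (2), naming a symbol that overstates the potential is a loud lie. Thus Step 4 rejects with probability at least $0.97$.

*Case 3: neither holds.* Then $\mathsf{over}+\mathsf{under}<\beta M/2$. All these quantities are integers, so fewer than $\beta M/2$ of the values $\sigma_j$ are wrong. Hence at least $\beta M/2$ failing blocks have a correct $\sigma_j$.

If such a block is opened, its claimed contents differ from the truth but have the same total potential. By (2), the lies in it cannot all be silent. With probability $0.99$ at least $T$ such blocks are opened, so Step 4 rejects with probability at least $0.98$.

**Complexities.** The verifier makes $O(B^2)$ queries, which is at most $q$ for large $C$. Step 5 uses no communication, so the total communication is $\widetilde O(n/B+B)=\widetilde O(n/\sqrt q)$. This completes the proof of Theorem 4.1. $\square$

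## A Proof of the Two-Party Testing Bound

We prove Theorem 3.3. Hidden constants depend only on $P$. We may assume that $Q\ge P/2$ pointwise, since otherwise $H(P,Q)=\Omega(1)$ and the bound is trivial. Fixing the coins, we may also assume that the protocol is deterministic, with transcript $\Pi$.

For $t\in(0,1)$, let $P_t=(1-t)P+tQ$, and let $A(t)$ be the acceptance probability on $(X,Y)\leftarrow P_t^{\otimes m}$. On the support of $P_t$, define

$$g=\frac{Q-P}{P_t},\qquad g_i=g(X_i,Y_i),\qquad S=\sum_ig_i.$$

Then $A'(t)=\mathbb E[\mathbf 1_{\text{accept}}\,S]$. We will show that

$$\mathbb E\big[\mathbb E[S\mid\Pi]^2\big]=O(c)\cdot\mathbb E[g^2].\tag{3}$$

By Cauchy–Schwarz, (3) gives

$$|A'(t)|\le O(\sqrt c)\sum_e\frac{|Q(e)-P(e)|}{\sqrt{P_t(e)}}.$$

The integral of the sum over $t\in(0,1)$ is $2\sum_e|\sqrt{Q(e)}-\sqrt{P(e)}|=O(H(P,Q))$, which proves the theorem. It remains to prove (3).

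**Step 1: An orthogonal decomposition.** Let $Z_i=(\Pi,X_{<i},Y_{>i})$. Let $\mathcal A_i$ be the space of random variables of the form $F(Z_i,X_i)+F'(Z_i,Y_i)$. Write $g_i=d_i+r_i$, where $d_i$ is the orthogonal projection of $g_i$ onto $\mathcal A_i$. Then $r_i$ is a function of $(Z_i,X_i,Y_i)$, and

$$\mathbb E[r_i\mid Z_i,X_i]=\mathbb E[r_i\mid Z_i,Y_i]=0.$$

Given $(X_{\le i},Y_{>i})$, the variables $X_{>i}$ and $Y_{\le i}$ are independent. They remain independent given $\Pi$, because each transcript defines a rectangle. This fact and its mirror image give

$$\mathbb E[r_i\mid\Pi,X,Y_{>i}]=0,\qquad\mathbb E[r_i\mid\Pi,X_{<i},Y]=0.$$

For $j>i$, both $g_j$ and $r_j$ are functions of $(\Pi,X,Y_{>i})$. For $j<i$, both are functions of $(\Pi,X_{<i},Y)$. So $r_i$ is orthogonal to $g_j$ and $r_j$ for all $j\ne i$, and to every function of $\Pi$. In particular, $\mathbb E[Sr_i]=\mathbb E[r_i^2]$. Bessel's inequality yields

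$$\mathbb E[S^2]\ge\mathbb E\big[\mathbb E[S\mid\Pi]^2\big]+\sum_i\mathbb E[r_i^2].$$

The $g_i$ are independent with mean zero, so $\mathbb E[S^2]=\sum_i(\mathbb E[d_i^2]+\mathbb E[r_i^2])$. Therefore

$$\mathbb E\big[\mathbb E[S\mid\Pi]^2\big]\le\sum_i\mathbb E[d_i^2].\tag{4}$$

**Step 2: The information budget.** Put $J_i=I(Y_i;Z_i\mid X_i)+I(X_i;Z_i\mid Y_i)$. By independence of the coordinates,

$$I(Y_i;Z_i\mid X_i)\le I(Y_i;\Pi,X_{-i},Y_{>i}\mid X_i)=I(Y_i;\Pi\mid X,Y_{>i}).$$

Together with the symmetric bound and the chain rule, this gives

$$\sum_iJ_i\le I(Y;\Pi\mid X)+I(X;\Pi\mid Y)\le2c.\tag{5}$$

**Step 3: Information controls distances.** Fix $i$. For any $e\in\mathcal X\times\mathcal Y$, set coordinate $i$ to $e$ and draw the other coordinates from $P_t$. Let $\Psi_e(z)$ be the square root of the probability that $Z_i=z$ in this experiment. We claim that

$$\|\Psi_e-\Psi_{e'}\|_2^2=O(J_i)\tag{6}$$

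whenever all endpoints of $e$ and $e'$ lie in one component of the support graph of $P$.

First let $e,e'$ be edges sharing a vertex $x\in\mathcal X$. Both have $P_t$-probability $\Omega(1)$. Hence the distributions $\Psi_e^2$ and $\Psi_{e'}^2$ have divergence $O(J_i)$ from the law of $Z_i$ given $X_i=x$. Now (6) follows from $H^2\le D_{\mathrm{KL}}$ and the triangle inequality. A shared vertex in $\mathcal Y$ is symmetric. Walking along paths extends (6) to all edges of the component.

For non-edges we use cut-and-paste. The independence used in Step 1 gives a factorization $\Psi_{xy}(z)=u_x(z)v_y(z)$. These are unit vectors, so

$$\|\Psi_{xy}-\Psi_{x'y'}\|_2=\|\Psi_{xy'}-\Psi_{x'y}\|_2 .$$

Take a shortest path from $x$ to $y$, and let it end with $y',x',y$. Then $(x',y')$ and $(x',y)$ are edges, and $y'$ is closer to $x$ than $y$ is. By induction on the distance, $\Psi_{xy}$ is within $O(\sqrt{J_i})$ of the vectors of the component's edges. This proves (6).

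**Step 4: Bounding the projections.** For $e$ in the support of $P_t$, let $\lambda_e(z)$ be the minimum of $\Psi_{e'}(z)$ over the pairs $e'$ of that support that lie in the same component as $e$. With $e=(X_i,Y_i)$, define

$$r'=g(e)\,\frac{\lambda_e(Z_i)^2}{\Psi_e(Z_i)^2}.$$

For every function $F$,

$$\mathbb E[r'F(Z_i,X_i)]=\sum_{z,\ e=(x,y)}F(z,x)\,\lambda_e(z)^2\,(Q(e)-P(e))=0.$$

The sum vanishes because $x$ alone determines $\lambda_e$, and the marginals of $P$ and $Q$ agree. Terms with $\Psi_e(z)=0$ may be included because they have $\lambda_e(z)=0$. The same holds with $Y_i$ in place of $X_i$, so $r'$ is orthogonal to $\mathcal A_i$.

Consequently $d_i$ is also the projection of $g_i-r'$. Using $0\le\Psi_e-\lambda_e^2/\Psi_e\le2(\Psi_e-\lambda_e)$, we get

$$\mathbb E[d_i^2]\le\mathbb E[(g_i-r')^2]\le4\sum_eP_t(e)g(e)^2\,\|\Psi_e-\lambda_e\|_2^2 .$$

Finally, $\|\Psi_e-\lambda_e\|_2^2\le\sum_{e'}\|\Psi_e-\Psi_{e'}\|_2^2=O(J_i)$ by (6), where $e'$ ranges over the same component. So $\mathbb E[d_i^2]=O(J_i)\cdot\mathbb E[g^2]$. With (4) and (5), this proves (3). $\square$

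## B Proof of the Reduction to Blocks

We prove Lemma 4.2. The random realignment below follows [RR20], and the interpolation argument is of the kind used in [RVW13, AHIV17].

Let $D=M/256$, let $\kappa=\lceil\log_2|\Sigma|\rceil$, and let $\mathbb F$ be the field of size $n^2$. Encode $x$ in binary, and view it as a vector $X\in(\mathbb F^\kappa)^n$. The *weight* of a vector is its number of nonzero entries in $\mathbb F^\kappa$.

The parties maintain a linear system $AX=v$ with $\widetilde O(D)$ equations. Its *defect* is the least weight of a vector $E$ with $A(X+E)=v$, capped at $D$. The defect is $D$ if there is no solution. In an honest execution the system is always satisfied, so we analyze only soundness.

**Initialization.** By [GKR15], every language in logspace-uniform NC has a public-coin interactive proof with polynomial-time parties, polylogarithmic communication, perfect completeness and soundness error $1/2$. The verifier's only access to the input is a final evaluation of its low-degree extension over a field of characteristic two. That check amounts to $\mathrm{polylog}(n)$ linear equations over $\mathbb F_2$.

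Run $D(\kappa+\log_2 n)+7$ copies in parallel, and collect their equations. There are at most $(2^\kappa n)^D$ Boolean vectors that differ from $X$ in fewer than $D$ entries, and none encodes a member of $\mathcal L$. By parallel repetition and a union bound, except with probability $1/128$, the verifier rejects or none of these vectors satisfies the system.

An $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$ turns any solution $E$ into a Boolean solution of no greater weight. So the initial defect is $D$.

**Folding.** Suppose that $X$ has length $2N$. Write $X=(X_0,X_1)$ and $AX=A_0X_0+A_1X_1$. Let $V$ apply a Vandermonde matrix with $3D$ rows to each of the $\kappa$ coordinates. Its kernel contains no nonzero vector of weight at most $3D$.

1. The prover claims values for $A_0X_0$, $VX_0$, $A_1X_1$ and $VX_1$. The verifier checks that the first and third sum to $v$.
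2. The verifier sends a random cyclic shift $\pi$ of the $N$ positions. Let
$$\bar AU=(A_0U,\ VU,\ A_1\pi^{-1}U,\ V\pi^{-1}U).$$
The prover completes its earlier claims to values $v_0$ for $\bar AX_0$ and $v_1$ for $\bar A\pi X_1$.
3. The verifier sends a random $\lambda\in\mathbb F$ and a random Toeplitz matrix $\Lambda$ with $(\kappa+1)D+1$ rows. The new vector is $X^+=X_0+\lambda\pi X_1$. The new system is $\Lambda\bar AX^+=\Lambda(v_0+\lambda v_1)$.

Let $d$ be the old defect. After Step 1, for each $b\in\{0,1\}$ there is at most one vector $E_b$ of weight at most $D$ such that $V(X_b+E_b)$ equals the claimed value. Let $\omega$ be the size of the intersection of the supports of $E_0$ and $\pi E_1$, or $0$ if either vector does not exist. Since $\pi$ is chosen afterwards, $\mathbb E[\omega]\le D^2/N$.

Call $\lambda$ *bad* if some $E^\lambda$ of weight less than $d-\omega$ satisfies $\bar A(X^++E^\lambda)=v_0+\lambda v_1$. We claim that at most $2D$ values are bad.

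Suppose otherwise. Solving $U_0+\lambda U_1=E^\lambda$ at two bad values gives vectors $U_0,U_1$ whose joint support has size at most $2D$, and which satisfy

$$\bar A(X_0+U_0)=v_0,\qquad\bar A(\pi X_1+U_1)=v_1.$$

For every bad $\lambda$, the vector $E^\lambda-U_0-\lambda U_1$ lies in the kernel of $V$ and has weight at most $3D$, so it is zero. Each position of the joint support cancels for at most one $\lambda$. Hence some bad value has no cancellation, and the joint support has size less than $d-\omega\le D$.

By uniqueness, $U_0=E_0$ and $U_1=\pi E_1$. Then $(E_0,E_1)$ corrects the old system, so its weight is at least $d$. The joint support therefore has size at least $d-\omega$, a contradiction.

A random Toeplitz matrix maps each fixed nonzero vector to a uniform one. There are at most $|\mathbb F|^{(\kappa+1)D}$ vectors of weight below $D$, so $\Lambda$ creates a new solution among them with probability at most $1/|\mathbb F|$. Altogether, the new defect is at least $d-\omega$, except with probability $(2D+1)/n^2$.

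**Termination.** Fold until the length is $M$. The values of $N$ are $M,2M,4M,\dots$, so the expected sum of the losses $\omega$ is at most $2D^2/M=D/128$. By Markov's inequality, it exceeds $D/2$ with probability at most $1/64$. Thus with probability at least $0.95$, the verifier rejects or the final defect is at least $D/2=\beta M$.

The prover now sends the whole folded vector, and the verifier checks it against the final system. A vector that passes differs from the true one in at least $\beta M$ entries. Entry $j$ of the true vector is a known function of the symbols in a set $I_j$ of $B$ positions, and these sets partition $[n]$. Let $\psi_j$ assert that this function equals entry $j$ of the prover's vector.

The initialization, each of the at most $\log_2 n$ folds, and the last message each cost $\widetilde O(M)$ bits. $\square$
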